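# Mixing without Label Switching: Sharp Function-Space Rates for One-Dimensional Mixtures and Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation symmetry makes the posterior of a mixture or a neural network multimodal, but prediction only requires a sampler to converge in function space. We determine the rate of this convergence for well-specified models with a fixed number of units, each having a trainable weight and one scalar parameter in a compact interval. These include Gaussian location mixtures, Poisson mixtures and a simplified sigmoid network. Given $n$ observations and the correct number of units, the standard Gibbs sampler for the mixtures mixes in function space in $\Theta(\log n)$ sweeps from the worst initialization. In both model classes, Langevin dynamics has function-space spectral gap $\Theta(n^{2/3})$. The corresponding weight-space gaps are exponentially small. With surplus units and a uniform prior on the weights, both Langevin gaps are $\Theta(n^{-1/4})$. The results hold with high probability. No minimum separation is assumed, but the constants depend on the model and the true parameter.

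## 1 Introduction

Consider a Bayesian model whose prediction function is a weighted sum of $K$ units, $f(x;\theta)=\sum_{i=1}^K w_i\psi(x,\mu_i)$. Finite mixtures and one-hidden-layer networks have this form. Permuting the units leaves $f$ unchanged, so the posterior $\pi$ has $K!$ copies of a typical mode, and a local sampler rarely moves between them. Prediction, however, only involves the pushforward of $\pi$ under $\mathcal A:\theta\mapsto f(\cdot\,;\theta)$. We ask how quickly a weight-space sampler converges to this pushforward.

For mixtures the question is an old one. Celeux et al. (2000) regard the absence of label switching as a failure to converge, while Geweke (2007) argues that simple samplers suffice for label-invariant quantities.

The paper *On Equivalences between Weight and Function-Space Langevin Dynamics* (henceforth EWF) raises the question for neural networks. It relates Langevin dynamics (LD) on a permutation-symmetric network to a reflected dynamics on the cone of ordered weights, and suggests fast convergence when the posterior is strongly log-concave on that cone. Its simulations show rates that seem insensitive to overparameterization.

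That log-concavity condition cannot hold in the multimodal case. For a smooth symmetric log-density, a Hessian bound on one cone extends everywhere by symmetry and continuity, which forces a single mode. A convergence proof must therefore handle the nonconvex regions where units merge or vanish, and must exclude traps unrelated to symmetry.

We do this for units with a scalar parameter in a compact interval, fixed $K$, and data generated by $k\ge2$ units:

- For exponential-family mixtures with $K=k$, the Gibbs sampler of Diebolt & Robert (1994) mixes in function space in $\Theta(\log n)$ sweeps from the worst starting point. Its weight-space relaxation time is exponential in $n$ (Theorem 2.2).
- For these mixtures and a sigmoid network, with $K=k$, LD has function-space gap $\Theta(n^{2/3})$ and an exponentially small weight-space gap (Theorem 2.1).
- For every $K>k$, with a uniform prior on the weights, both LD gaps are $\Theta(n^{-1/4})$ (Theorem 2.3).

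In these models, then, *label switching is the only exponential bottleneck*. Surplus units remove it, but they slow down convergence in function space.

Earlier guarantees concern other settings. Mou et al. (2019) prove polynomial mixing, in any dimension, for a power posterior of a symmetric two-component mixture, using a sampler with a reflection move. Moitra & Risteski (2020) treat neighborhoods of manifolds of optima, and Gheissari et al. (2026) treat spiked matrices with a sign symmetry. Tosh & Dasgupta (2014) give lower bounds for Gibbs sampling on constructed datasets, and Ascolani et al. (2025) derive scaling limits for uninformative data. The preprint arXiv:2612.29319 takes up the design of polynomial-time samplers for multivariate Gaussian mixtures, and notes the lack of end-to-end polynomial bounds for the standard ones.

Our starting point is a zero-counting argument from total positivity (Karlin, 1968), of the kind used for mixtures by Lindsay & Roeder (1997). For univariate Gaussian mixtures with free weights, arXiv:2612.34252 has shown that the population likelihood has no suboptimal interior local maxima and that population EM converges globally. We claim no novelty for that phenomenon. Our contribution is the sharp rates for posterior sampling. The proofs also use the analogy between EM and Gibbs sampling (Sahu & Roberts, 1999), and the strategy of combining drift estimates with local Poincaré inequalities (e.g., Menz & Schlichting, 2014).

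## 2 Convergence in Weight and Function Space

Fix $I=[a,b]$. The weight space $\Omega=\Omega_K$ consists of all $\theta=(w,\mu)$ with $w$ in the probability simplex and $\mu\in I^K$. Write
$$G_\theta=\sum_iw_i\delta_{\mu_i},\qquad f_G(x)=\int\psi(x,\mu)\,G(d\mu),\qquad \mathcal A\theta=f_{G_\theta}.$$
The truth is $G^*=\sum_{j=1}^kw_j^*\delta_{z_j}$, where $2\le k\le K$, the weights are positive, and the $z_j$ are distinct points of $(a,b)$. Put $f^*=f_{G^*}$. We consider two models.

**Example 2.1** (mixtures). *Let $\nu$ be a measure on $\mathbb R$ with infinite support such that $A(\mu)=\log\int e^{\mu x}\nu(dx)$ is finite for all real $\mu$. Let $\psi(x,\mu)=e^{\mu x-A(\mu)}$, and draw $X_1,\dots,X_n$ independently from $f^*\nu$. This covers Poisson mixtures and Gaussian mixtures with a known common variance.*

**Example 2.2** (simplified network). *Let $\psi(x,\mu)=1/(1+e^{\mu-x})$. Draw the $X_t$ independently from a probability measure $\nu$ with infinite support, and let $Y_t=f^*(X_t)+\epsilon_t$ with independent standard normal noise.*

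Under the prior, $w\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ with $\alpha>0$. Independently, the $\mu_i$ are i.i.d. with a smooth positive density on $I$.

Weight-space LD is the reflected diffusion on $\Omega$ with Dirichlet form $\int|\nabla h|^2d\pi$. Its spectral gap is
$$\lambda_w=\inf_h\frac{\int|\nabla h|^2d\pi}{\operatorname{Var}_\pi h},$$
the infimum being over nonconstant Lipschitz $h$. Restricting to permutation-invariant $h$ defines the *function-space gap* $\lambda_f$. Almost every $\theta$ is determined by $\mathcal A\theta$ up to permutation (Appendix B.1). Hence the $\chi^2$-divergence of the law of $\mathcal A\theta_t$ from $\mathcal A_\#\pi$ contracts by the factor $e^{-2\lambda_ft}$.

Each theorem is to be read as follows. For every $p<1$ there are $c,C>0$ such that, for all large $n$, the conclusions hold with probability at least $p$ over the data. The constants depend on $p$, the model, the prior, $K$ and $G^*$.

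### 2.1 Permutation Symmetry

**Theorem 2.1** (proof in Appendix B.4). *In Examples 2.1 and 2.2, if $K=k$, then*
$$cn^{2/3}\le\lambda_f\le Cn^{2/3},\qquad \lambda_w\le e^{-cn}.$$

For comparison, a posterior with curvature of order $n$ everywhere has a gap of order $n$. The loss of $n^{1/3}$ arises where a nearly weightless unit sits on top of another. The proof also shows that Riemannian LD with the metric $\sum_i(dw_i^2/w_i+w_i\,d\mu_i^2)$ has function-space gap at least $cn$.

In Example 2.1, one sweep of the Gibbs sampler draws independent labels with $\Pr(Z_t=i\mid\theta)\propto w_i\psi(X_t,\mu_i)$, and then draws $\theta$ from its posterior given $Z$. Let $\gamma_w$ be its spectral gap, and $\gamma_f$ its gap on permutation-invariant functions. Define
$$t_f=\min\Big\{t:\ \sup_{\theta_0\in\Omega}\|\mathrm{Law}(\mathcal A\theta_t)-\mathcal A_\#\pi\|_{TV}\le\tfrac14\Big\}.$$

**Theorem 2.2** (proof in Appendix B.5). *In Example 2.1, if $K=k$, then*
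$$c\log n\le t_f\le C\log n,\qquad \gamma_f\ge c,\qquad \gamma_w\le e^{-cn}.$$

*Remark* 2.1. The permutation sampler of Frühwirth-Schnatter (2001) relabels the units at random after each sweep. Its law is the symmetrization of the law above, so it mixes in $\Theta(\log n)$ sweeps on $\Omega$ itself.

### 2.2 Surplus Units

**Theorem 2.3** (proof in Appendix B.6). *In Examples 2.1 and 2.2, if $K>k$ and $\alpha=1$, then*
$$cn^{-1/4}\le\lambda_w\le\lambda_f\le Cn^{-1/4}.$$

The first surplus unit thus slows function-space relaxation by a factor of order $n^{11/12}$, and further units leave the exponent unchanged. Under this prior, surplus units tend to duplicate true ones (cf. Rousseau & Mengersen, 2011). A duplicate can travel between true locations only while its weight is $O(n^{-1/2})$, and this passage is the bottleneck.

### 2.3 The Function-Space Landscape

Let $nL_n(G)$ be the negative log-likelihood ratio of $G$ against $G^*$, and let $L=\mathbb EL_n$. Following Lindsay (1983), define
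$$D_{n,G}(\mu)=-\tfrac{d}{d\epsilon}L_n\big((1-\epsilon)G+\epsilon\delta_\mu\big)\big|_{\epsilon=0},\qquad D_G=\mathbb ED_{n,G}.$$
Both functions integrate to zero against $G$. In the two examples, respectively,
$$D_G(\mu)=\int\Big(\frac{f^*}{f_G}-1\Big)\psi(\cdot,\mu)\,d\nu,\qquad D_G(\mu)=\int(f^*-f_G)\big(\psi(\cdot,\mu)-f_G\big)\,d\nu.\tag{1}$$

Call a finitely supported $G$ *stationary* if it satisfies the first-order conditions for its own weights and locations:

- $D_G=0$ at every atom, and $D_G'=0$ at every interior atom;
- $D_G'(a)\le0$ if $a$ is an atom, and $D_G'(b)\ge0$ if $b$ is an atom.

**Proposition 2.1** (proof in Appendix B.1). *In both examples, a stationary $G\ne G^*$ has fewer than $k$ atoms, all interior. Moreover, $D_G''>0$ at the atoms and $D_G>0$ elsewhere on $I$.*

Every representation of such a $G$ therefore contains a weightless unit or two coinciding units, even when $K=k$. Coinciding units repel, and a weightless unit placed away from the atoms gains weight. The proofs turn this instability into rates without any nondegeneracy assumption in the remaining directions.

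*Remark* 2.2. Trainable weights matter. With frozen equal weights, a three-component univariate Gaussian mixture can already have bad local maxima (Jin et al., 2016).

## 3 Conclusion

In the models studied here, unmodified weight-space samplers converge quickly in function space, even though changing labels takes exponentially long. Permutation symmetry and surplus units have different effects: the former creates no function-space bottleneck, while the latter has a polynomial cost. Our results concern large $n$ at fixed $K$, and the constants are not explicit. They do not cover multivariate unit parameters, unknown variances, misspecification or discretized LD.

## A Background Knowledge

### A.1 Poincaré Inequalities

The Poincaré constant is the inverse of the spectral gap. We use the following facts (Bakry et al., 2014).

- A density $e^{-U}$ on a convex set with $\nabla^2U\succeq m\,\mathrm{Id}$ has constant at most $1/m$.
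- The uniform measure on a rectangle has constant at most its squared diameter.
- The constant of a product measure is the largest constant of its factors.
- Multiplying a density by a function bounded above and below changes the constant by a bounded factor. This holds for any metric, and also on invariant functions.

### A.2 Markov Chains and EM

For a two-block Gibbs sampler (Liu et al., 1994),
$$\gamma_w=\inf_g\frac{\mathbb E\operatorname{Var}(g(Z)\mid\theta)}{\operatorname{Var}g(Z)},\tag{2}$$
computed under the joint posterior. Both conditional expectations commute with permutations, so restricting to invariant $g$ gives $\gamma_f$.

The maximal total variation distance between two copies of a Markov chain is submultiplicative in time. We also use the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

An EM step increases the log-likelihood by at least the increase in the expected complete log-likelihood. At the truth, the Jacobian of population EM is $\mathrm{Id}-J_c^{-1}J_o$, where $J_o\preceq J_c$ are the observed and complete information matrices (Dempster et al., 1977).

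## B Proofs

Constants may change from line to line, and $n$ is large. Zeros are counted with multiplicity.

### B.1 Proof of Proposition 2.1

**Lemma B.1** (variation diminishing). *Let $\sigma$ be a finite signed measure, with all exponential moments in the case of Example 2.1. Suppose $Q\sigma$ is a nonzero positive measure for some $Q=\pm\prod_{l=1}^m(x-x_l)$. Then $F(\mu)=\int\psi(x,\mu)\,\sigma(dx)$ has at most $m$ real zeros. In Example 2.2, $F$ minus any constant has at most $m+1$.*

*Proof.* In Example 2.1, $Q(d/d\mu)(e^AF)>0$. By Rolle's theorem, each factor $d/d\mu-x_l$ removes at most one zero.

In Example 2.2, write $\psi=u/(u+s)$ with $u=e^x$ and $s=e^\mu$. Suppose $F$ vanishes at $s_0,\dots,s_m$. Its divided differences then show that $\sigma$ annihilates $uP(u)/\prod_i(u+s_i)$ whenever $\deg P\le m$. The choice $P=\pm\prod_l(u-e^{x_l})$ gives a contradiction. If $F$ minus a constant has $m+2$ zeros, use the divided differences of orders $1,\dots,m+1$ in the same way. □

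Let $G\ne G^*$ have $r$ atoms, of which $r_0$ are endpoints of $I$. Let $S$ be the number of sign changes in the ordered coefficients of $G^*-G$. Negative coefficients occur only at atoms of $G$, so
$$S\le2r-r_0,\qquad S\le r+k-1.$$

In Example 2.1, Descartes' rule for exponential sums shows that $f^*-f_G$ has at most $S$ zeros.

In Example 2.2 it has at most $S-1$ distinct zeros. To see this, write it as $u\sum_ic_i/(u+s_i)$, where $\sum_ic_i=0$. Distinct zeros $u_1,\dots,u_S>0$ would imply $\sum_ic_iP(s_i)/\prod_l(u_l+s_i)=0$ for every $P$ of degree at most $S$. But some such $P$ satisfies $c_iP(s_i)>0$ for all $i$.

In particular, $f_G\neq f^*$ on a set of positive $\nu$-measure. The same argument applies to any two finitely supported probability measures, so $f_G$ determines $G$.

Apply Lemma B.1 to (1), placing the roots of $Q$ at the sign changes of $f^*-f_G$. In both examples, $D_G$ has at most $S$ zeros. If $G$ is stationary, it has at least $2r-r_0$. Thus $S=2r-r_0$, interior atoms are exactly double zeros, endpoint atoms are simple zeros, and there are no other zeros.

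It follows that $D_G$ does not change sign on $I$. It is nonnegative, because $\int D_G\,dG^*$ equals $\int(f^*-f_G)^2/f_G\,d\nu$ in the first example and $\int(f^*-f_G)^2d\nu$ in the second. An atom at $b$ would then have $D_G'(b)<0$, contradicting stationarity, and similarly at $a$. Hence $r_0=0$, and $2r\le r+k-1$ gives $r<k$. □

### B.2 Likelihood Estimates

We work on the following event. The $C^4$ norms of $L_n-L$ on $\Omega_{K+k}$, and of $D_{n,G_\theta}(\mu)-D_{G_\theta}(\mu)$ on $\Omega_{K+k}\times I$, are at most $C/\sqrt n$. In Example 2.1, fix $x_0$ with $\nu$-mass on both sides, and also require that:

- $\sum_te^{(|I|+1)|X_t|}\le Cn$;
- $n^{-1}\sum_t1\{X_t>x_0\}\psi(X_t,\mu)/f_{G_\theta}(X_t)$ is uniformly within $C/\sqrt n$ of its mean.

Every parameter derivative of every summand is bounded by $Ce^{C|X_t|}$ in Example 2.1, and by $C(1+Y_t^2)$ in Example 2.2. Each squared Sobolev norm of the centered averages therefore has expectation $O(1/n)$. By Sobolev embedding and Markov's inequality, the event has probability at least $p$ when $C$ is large. From now on the data are fixed in this event.

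Write $D_n=D_{n,G_\theta}$. For a tangent vector $v=(\dot w,\dot\mu)$, where $\sum_i\dot w_i=0$,
$$-v\cdot\nabla L_n=\sum_i\big(\dot w_iD_n(\mu_i)+w_i\dot\mu_iD_n'(\mu_i)\big).\tag{3}$$
The functions $D_n$ and $D_n'$ also depend on the parameter $\mu_i$ through $G_\theta$. These derivatives vanish at $w_i=0$, so they are $O(w_i)$. The same holds for $D_G$.

Let $q(\mu)=\prod_j(\mu-z_j)$, and let $\rho=\rho(G)$ be the Euclidean norm of the first $2k$ moments of $G-G^*$. The next lemma is a form of strong identifiability (Chen, 1995).

**Lemma B.2.** *Uniformly in $G=G_\theta$:*

*(a) $\int q^2dG\le C\rho$, and $|\int F\,d(G-G^*)|\le C\|F\|_{C^2}\,\rho$ for all $F\in C^2(I)$;*

*(b) $L(G)\ge c\rho^2$, $\int D_G\,dG^*\ge c\rho^2$, and $\|D_G\|_{C^3}\le C\rho$;*

*(c) $cn\rho^2-C\le nL_n(G)\le Cn\rho^2+C$.*

*Proof.* (a) The first bound holds because $q^2$ has degree $2k$ and vanishes on the support of $G^*$. For the second, let $P$ be the polynomial of degree below $2k$ that matches $F$ and $F'$ at the $z_j$. Then $|F-P|\le C\|F\|_{C^2}q^2$.

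(b) Choose intervals $B_0,\dots,B_{2k}$ with disjoint closures and positive $\nu$-measure, and put $\psi_l(\mu)=\int_{B_l}\psi(\cdot,\mu)\,d\nu$. By Lemma B.1, a nontrivial combination of $m+1$ of these functions has at most $m$ zeros. The first $2k$ can therefore match arbitrary values and derivatives at the $z_j$. Also, some combination $\bar\psi$ of all of them has exactly double zeros at the $z_j$ and no others, so we may take $\bar\psi\ge cq^2$.

Each monomial of degree at most $2k$ differs from its interpolant by at most $C\bar\psi$. Hence
$$\rho\le C\max_l\Big|\int\psi_l\,d(G-G^*)\Big|\le C\|f_G-f^*\|_{L^1(\nu)}.$$
Pinsker's inequality and Cauchy–Schwarz give the two lower bounds. For the last bound, apply (a) to $F=\psi(x,\cdot)$ and insert the result in (1).

(c) With $G_t=G^*+t(G-G^*)$,
$$L_n(G)=-\int_0^1\!\!\int D_{n,G_t}\,d(G-G^*)\,dt.$$
Parts (a) and (b) also apply to $G_t$. They give $L\le C\rho^2$ and $|L_n-L|\le C\rho/\sqrt n$, which together with $L\ge c\rho^2$ prove the claim. □

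In particular, $\rho$ vanishes only at $G^*$. The normalizing constant of $\pi$ is at least $n^{-C}$, so for each fixed $\eta>0$,
$$\pi(\rho\ge\eta)\le e^{-cn}.\tag{4}$$

When $K=k$, let $\theta^*$ represent $G^*$. The Jacobian of the moment map at $\theta^*$ is invertible by Hermite interpolation, so (b) gives $\nabla^2L(\theta^*)\succ0$.

When estimating Poincaré constants, we may and do take the prior on $\mu$ to be uniform.

### B.3 Escape from Suboptimal Regions

We treat two metrics together. For $s\in\{0,1\}$, define
$$|v|_s^2=\sum_i(w_i^{-s}\dot w_i^2+w_i^s\dot\mu_i^2),\qquad\Gamma_s(h)=\sup_{|v|_s\le1}(v\cdot\nabla h)^2,\qquad\mathcal E_s(h)=\int\Gamma_s(h)\,d\pi.$$

Call a Lipschitz vector field *admissible* if $\dot w_i=O(w_i)$ and $\dot\mu_i$ never points out of $I$. If $v$ is admissible near the support of $h$, then
$$\mathcal E_s(h)\ge\int\Phi h^2d\pi,\qquad\Phi=\operatorname{div}_\alpha v-n\,v\cdot\nabla L_n-|v|_s^2,\tag{5}$$
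where $\operatorname{div}_\alpha v=\operatorname{div}v+(\alpha-1)\sum_i\dot w_i/w_i$. To prove (5), apply the divergence theorem to $h^2v\pi$, whose outward flux is nonpositive, and use $-2h\,v\cdot\nabla h\le\Gamma_s(h)+h^2|v|_s^2$.

**Lemma B.3.** *Let $K\ge k$, $\Lambda_0=n^{2/3}$ and $\Lambda_1=n$. For each $\eta>0$ and all Lipschitz $h$,*
$$\Lambda_s\int_{\rho\ge\eta}h^2d\pi\le C_\eta\Big(\mathcal E_s(h)+\int h^2d\pi\Big).$$

*Proof.* Fix $\theta^0$ with $G_0=G_{\theta^0}\ne G^*$, and let $J=\{i:w_i^0>0\}$. We show that $\mathcal E_s(h)\ge c\Lambda_s\int h^2d\pi$ for $h$ supported in a small neighborhood of $\theta^0$ that does not depend on $n$.

For $s=1$, the neighborhood will constrain only $w$ and $(\mu_i)_{i\in J}$, so it admits a cutoff with bounded $\Gamma_1$. By compactness, finitely many such cutoffs $\phi_l$ satisfy $\sum_l\phi_l^2\ge1$ on $\{\rho\ge\eta\}$. Summing the local bounds for $\phi_lh$ then proves the lemma. Below, $t$ is a small positive constant.

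*Case 1: $G_0$ is not stationary.* By (3), some constant admissible field $e$, involving only units in $J$, has $e\cdot\nabla L_n\le-c$ locally. Taking $v=tne$ gives $\Phi\ge cn^2$.

*Case 2: $G_0$ is stationary, and two units $i,j\in J$ share a location.* Let $e$ have components $\dot\mu_i=1/w_i^0$ and $\dot\mu_j=-1/w_j^0$. By (3) and Proposition 2.1,
$$\partial_e^2L(\theta^0)=-(1/w_i^0+1/w_j^0)\,D_{G_0}''(\mu_i^0)<0.$$
Take $v=-tn(\partial_eL_n)e$ with $t|e|_s^2\le1$. Then $\Phi\ge-tn\,\partial_e^2L_n\ge cn$.

In the remaining cases, $G_0$ is stationary and $|J|<k$, so some unit $i$ has $w_i^0=0$.

*Case 3: $s=1$.* Pick $j\in J$ and put $\tilde D=D_n(\mu_i)-D_n(\mu_j)$. Let $\chi:I\to[0,1]$ be smooth, equal to one near the atoms of $G_0$ and to zero near the endpoints. Take
$$\dot w_i=-\dot w_j=tn\beta w_i\tilde D,\qquad\dot\mu_i=tn\chi(\mu_i)D_n'(\mu_i).$$
Then
$$\operatorname{div}_\alpha v=tn\big[\alpha\beta\tilde D+(\chi D_n')'(\mu_i)+O(w_i)\big].$$
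By Proposition 2.1, we can fix $\beta$ so large that $\alpha\beta D_{G_0}+(\chi D_{G_0}')'>0$ on all of $I$. The bracket is then at least $c$ locally, uniformly in $\mu_i$. For small $t$,
$$-n\,v\cdot\nabla L_n=tn^2w_i\big(\beta\tilde D^2+\chi D_n'(\mu_i)^2\big)\ge|v|_1^2.$$
Hence $\Phi\ge cn$.

*Case 4: $s=0$ and $D_{G_0}(\mu_i^0)>0$.* Pick $j\in J$ and take $\dot w_i=-\dot w_j=tnw_i$. Then $\operatorname{div}_\alpha v=tn(\alpha+O(w_i))$, and $-n\,v\cdot\nabla L_n\ge ctn^2w_i\ge|v|_0^2$. Again $\Phi\ge cn$.

*Case 5: $s=0$ and $\mu_i^0=\mu_j^0$ for some $j\in J$.* Here $D_n''\ge c$ near the common location. We add the inequalities (5) for two fields.

The first field is $\dot\mu_i=nw_iD_n'(\mu_i)$. The last two terms of $\Phi$ cancel, leaving $\Phi^{(1)}\ge c_1nw_i$.

The second is $tn^{2/3}\min(w_i,n^{-1/3})\,e$, where $e$ has components $\dot w_i=1$, $\dot w_j=-1$ and $\dot\mu_j=(\mu_j-\mu_i)/w_j$. By local convexity of $D_n$,
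$$-e\cdot\nabla L_n=D_n(\mu_i)-D_n(\mu_j)-(\mu_i-\mu_j)D_n'(\mu_j)\ge0.$$
Computing the divergence gives
$$n^{-2/3}\Phi^{(2)}\ge\begin{cases}t\alpha/2-Ct^2,&w_i<n^{-1/3},\\-2t-Ct^2,&w_i>n^{-1/3}.\end{cases}$$
For small $t$, we obtain $\Phi^{(1)}+\Phi^{(2)}\ge cn^{2/3}$ in both regions. □

### B.4 Proof of Theorem 2.1

**Lower bound on $\lambda_f$.** Choose a small ball $B$ around $\theta^*$, disjoint from its permuted copies, on which $-\log\pi$ is $cn$-strongly convex. The two metrics are comparable on $B$.

Let $h$ be invariant, and subtract a constant so that $\int_Bh\,d\pi=0$. Then $n\int_Bh^2d\pi\le C\int_B\Gamma_s(h)\,d\pi$, and likewise on each copy of $B$. Outside the copies, $\rho\ge\eta$ for some $\eta>0$. Adding Lemma B.3 and absorbing its last term gives
$$\Lambda_s\operatorname{Var}_\pi h\le C\mathcal E_s(h)\qquad\text{for invariant }h\text{ and }s\in\{0,1\}.\tag{6}$$

**Upper bound on $\lambda_f$.** Let $\hat m$ minimize $L_n(\delta_m)$ over $I$. The population minimizers are stationary, hence interior. So $\hat m$ stays away from the endpoints, and $D_{n,\delta_{\hat m}}'(\hat m)=0$. Put $\ell=n^{-1/3}$ and consider the box
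$$\{\theta:\ w_i\le\ell\text{ for }i\ge2,\ \ |\mu_i-\hat m|\le\ell\text{ for all }i\}.$$

On this box, $D_n'=O(\ell)$ within distance $\ell$ of $\hat m$. By (3), moving every $\mu_i$ to $\mu_1$ changes $L_n$ by $O(\ell^3)$. Taylor expansion in $\mu_1$ then gives
$$nL_n(G_\theta)=\text{const}+b_n(\mu_1-\hat m)^2+O(1),\qquad b_n\ge0.$$
The box defined with $\ell/2$ therefore carries a fixed fraction of the mass of the full box.

Take a cutoff between the two boxes with gradient $O(1/\ell)$, and sum it over permutations. By (4) its support has vanishing mass, so its variance is at least half its second moment. Thus $\lambda_f\le C\ell^{-2}$.

**Upper bound on $\lambda_w$.** Take a fixed smooth $h$, supported in $B$ and equal to one near $\theta^*$. By (4) and symmetry, $\operatorname{Var}_\pi h\ge c$ and $\mathcal E_0(h)\le e^{-cn}$. □

### B.5 Proof of Theorem 2.2

**Spectral gaps.** Let $g(Z)$ be invariant, and put $u(\theta)=\mathbb E[g\mid\theta]$. Differentiation gives
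$$v\cdot\nabla u=\operatorname{Cov}\Big(g,\ \sum_t\Big[\frac{\dot w_{Z_t}}{w_{Z_t}}+\dot\mu_{Z_t}\big(X_t-A'(\mu_{Z_t})\big)\Big]\ \Big|\ \theta\Big).$$
The labels are conditionally independent, and $\Pr(Z_t=i\mid\theta)\le Cw_ie^{|I||X_t|}$. The sum therefore has conditional variance at most $Cn|v|_1^2$, so $\Gamma_1(u)\le Cn\operatorname{Var}(g\mid\theta)$. By (6),
$$\operatorname{Var}g=\operatorname{Var}u+\mathbb E\operatorname{Var}(g\mid\theta)\le C\,\mathbb E\operatorname{Var}(g\mid\theta).$$
Now (2) gives $\gamma_f\ge c$.

For $\gamma_w$, let $g$ indicate that the fraction of observations above $x_0$ is smaller in class 1 than in class 2. The function $\mu\mapsto\int_{x>x_0}\psi(x,\mu)\,d\nu$ is strictly increasing. By the event of Appendix B.2 and Hoeffding's inequality, for $\theta$ near any permutation of $\theta^*$ we have $g=1\{\mu_1<\mu_2\}$ except with conditional probability $e^{-cn}$. Then (4), symmetry and (2) give $\gamma_w\le e^{-cn}$.

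**Comparison with EM.** For the mixing time, define
$$W=1+D_G,\qquad\bar x=A'+W'/W,\qquad T(\mu)=\arg\min_{m\in I}\{A(m)-m\,\bar x(\mu)\}.$$
Here $W\ge c$, and $\bar x(\mu)$ is the mean of the probability measure proportional to $\psi(\cdot,\mu)(f^*/f_G)\,\nu$.

The population EM map $M$ sends $(w_i,\mu_i)$ to $(w_i^+,\mu_i^+)=(w_iW(\mu_i),T(\mu_i))$. It acts continuously on measures by $MG=T_\#(WG)$. The expected complete log-likelihood is strictly concave in the parameters of the units with positive weight. Thus $L(MG)<L(G)$ unless $G$ is stationary, in which case $MG=G$.

Let $d(\theta,\theta')$ be the Euclidean distance between the vectors $(\sqrt{w_i},\sqrt{w_i}\mu_i)_i$ and $(\sqrt{w_i'},\sqrt{w_i'}\mu_i')_i$. Note that $\sqrt{\max(w_i,w_i')}\,|\mu_i-\mu_i'|\le Cd$. Together with the $O(w_i)$ bounds of Appendix B.2, this shows that $L$ and $M$ are $d$-Lipschitz. So is the quantization error
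$$\Delta_r(G)=\min_{S\subset I,\ |S|\le r}\Big(\int\operatorname{dist}(\mu,S)^2\,dG\Big)^{1/2}.$$

**Lemma B.4** (noise). *From any $\theta_0$, the Gibbs chain satisfies $\mathbb E\,d(\theta_t,M^t\theta_0)\le C^t/\sqrt n$ for all $t\ge1$.*

*Proof.* Since $M$ is Lipschitz, it suffices to treat $t=1$. Write $\theta_1=(\tilde w,\tilde\mu)$. Let $N_i$ be the size of class $i$, and $X^{(i)}$ the sum of its observations. Bounding variances and biases by Appendix B.2 gives
$$\mathbb E(N_i-nw_i^+)^2+\mathbb E\big(X^{(i)}-nw_i^+\bar x(\mu_i)\big)^2\le Cnw_i^+.\tag{7}$$

Given $Z$, we have $\tilde w\sim\mathrm{Dir}(\alpha+N_1,\dots,\alpha+N_K)$. Hence $\mathbb E(\tilde w_i-w_i^+)^2\le C(w_i^+/n+n^{-2})$. Since $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$, it follows that $\mathbb E(\sqrt{\tilde w_i}-\sqrt{w_i^+})^2\le C/n$.

Given $Z$, the density of $\tilde\mu_i$ is within constant factors of the density proportional to $e^{-U}$, where $U(m)=N_iA(m)-X^{(i)}m$. For an upper bound we may use the latter. Integration by parts on $I$ gives $\mathbb E[(\tilde\mu_i-\mu_i^+)U'(\tilde\mu_i)]\le1$. The optimality of $\mu_i^+$ gives
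$$(m-\mu_i^+)\big(A'(m)-\bar x(\mu_i)\big)\ge c(m-\mu_i^+)^2\qquad(m\in I).$$
By (7) and Cauchy–Schwarz, $y=nw_i^+\mathbb E(\tilde\mu_i-\mu_i^+)^2$ satisfies $cy\le1+C\sqrt y$. Thus $y\le C$. □

**Lemma B.5** (expansion). *Let $G_0\ne G^*$ be stationary with $r$ atoms. There are an integer $m$ and a weak neighborhood of $G_0$ on which $\Delta_r(M^mG)\ge2\Delta_r(G)$.*

*Proof.* Let $S_0$ be the support of $G_0$, and let $D_0,W_0,T_0$ be the associated maps. Jensen's inequality gives
$$\frac{W_0(T_0\mu)}{W_0(\mu)}\ge\exp\big\{(T_0\mu-\mu)\bar x(\mu)-A(T_0\mu)+A(\mu)\big\}\ge1.$$
So the ratio $W_0(\mu)D_0(T_0\mu)/D_0(\mu)$ exceeds one off $S_0$. At $y\in S_0$ it extends continuously with value $T_0'(y)^2$, and $T_0'(y)=1+D_0''(y)/A''(y)>1$. The ratio is therefore at least $1+c$ on $I$.

Write $M^mG=T^{(m)}_\#(W^{(m)}G)$, where $T^{(m)}$ composes the $m$ location maps and $W^{(m)}$ multiplies the weight factors along the orbit. By Proposition 2.1, $D_0\asymp\operatorname{dist}(\cdot,S_0)^2$. We can thus fix $m$ such that, for $G=G_0$,
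$$W^{(m)}(\mu)\operatorname{dist}(T^{(m)}\mu,S_0)^2\ge5\operatorname{dist}(\mu,S_0)^2\ \text{ on }I,\qquad(T^{(m)})'>3\ \text{ on }S_0.\tag{8}$$
As $G\to G_0$, both maps converge uniformly, and $T^{(m)}$ converges in $C^1$ near $S_0$.

Let $S'$ attain $\Delta_r(M^mG)$. As $G\to G_0$, it has exactly one point near each point of $S_0$, and it converges to $S_0$. So does the set $S$ of its local preimages under $T^{(m)}$. We claim that, for $G$ near $G_0$,
$$W^{(m)}(\mu)\operatorname{dist}(T^{(m)}\mu,S')^2\ge4\operatorname{dist}(\mu,S)^2\qquad(\mu\in I).$$
On a small fixed neighborhood of $S_0$, this follows from $(T^{(m)})'\ge3$ and $W^{(m)}\ge\frac12$. Elsewhere it follows from (8) by uniform convergence. Integrating against $G$ proves the lemma. □

For $r<k$, let $\mathcal S_r$ be the set of stationary measures with $r$ atoms. The fixed points of $M$ form a closed set. By Lemma B.5, a fixed point near a member of $\mathcal S_r$ has $\Delta_r=0$, and so lies in $\mathcal S_r$. Hence the sets $\mathcal S_r$ and $\{G^*\}$ are compact and disjoint.

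**Lemma B.6** (initial separation). *For each $R$ there is $c_R>0$ such that $\Pr(\Delta_r(G_{\theta_1})\ge R/\sqrt n)\ge c_R$ whenever $G_{\theta_0}$ lies in a small neighborhood of $\mathcal S_r$. The neighborhood does not depend on $R$.*

*Proof.* The point $M\theta_0$ has $r$ units, which we call anchors, whose weights, mutual distances and distances to the endpoints are at least $c$. By Lemma B.4, the same holds for $\theta_1$, with a smaller constant and with probability $1-o(1)$.

Pick another unit $i$. For any set of $r$ points, two of these $r+1$ units have the same nearest point. On the event above, this gives
$$\Delta_r(G_{\theta_1})\ge c\sqrt{\tilde w_i}\,\operatorname{dist}(\tilde\mu_i,\text{anchors}).$$

Let $R'$ be a large multiple of $R$. Put $\bar N=\max(N_i,N_*)$ and $\ell=R'/\sqrt{\bar N}$. Choose the constant $N_*$ so large that $6\ell$ is below the anchor distances above. Given $Z$, the vector $\tilde w$ and the individual locations are independent.

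First, $\Pr(\tilde w_i\ge\bar N/(2n)\mid Z)\ge c_R$. For $N_i\ge N_*$ this follows from Chebyshev's inequality. Otherwise, $n\tilde w_i$ stochastically dominates $n\,\mathrm{Beta}(\alpha,n+(K-1)\alpha)$, which converges to a Gamma law.

Second, condition also on the anchor locations. Since $\ell^2U''\le C_R$,
$$e^{-U(m)}\le C_R\big(e^{-U(m-2\ell)}+e^{-U(m+2\ell)}\big)$$
for $m$ within $\ell$ of an anchor. The mass within distance $\ell$ of the anchors is thus at most $C_R$ times the mass at distances in $[\ell,3\ell]$. So $\operatorname{dist}(\tilde\mu_i,\text{anchors})\ge\ell$ with probability at least $c_R$.

When both events occur, $\Delta_r\ge cR'/\sqrt{2n}\ge R/\sqrt n$. □

**Upper bound on $t_f$.** By Lemma B.4, over any $O(\log n)$ sweeps we have
$$d(\theta_{t+1},M\theta_t)\le n^{-1/4}\quad\text{for every }t\tag{9}$$
with probability $1-o(1)$. On this event, $L$ increases by at most $o(1)$ in total. We measure distances between measures in the 1-Wasserstein metric, which is at most $Cd$.

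*Step 1: leaving a stationary set.* Choose $\eta$ so that the sets $\mathcal S_r$ and $\{G^*\}$ are more than $3\eta$ apart. By Lemma B.5 and compactness, there are an integer $\bar m$ and open neighborhoods $\mathcal N_r\supset\mathcal S_r$ in which every $G$ satisfies $\Delta_r(M^mG)\ge2\Delta_r(G)$ for some $m=m(G)\le\bar m$. Shrink $\mathcal N_r$ so that Lemma B.6 applies, and so that $M^m\mathcal N_r$ lies within $\eta$ of $\mathcal S_r$ for all $m\le\bar m$.

Start in $\mathcal N_r$ and make one sweep. With probability at least $c_R$, the resulting value $\Delta^{(0)}$ of $\Delta_r$ is at least $R/\sqrt n$. Continue in blocks of $m(G)$ sweeps for as long as the current measure $G$ lies in $\mathcal N_r$. At the ends of blocks,
$$\Delta^{(l+1)}\ge2\Delta^{(l)}-\xi_l,\qquad\xi_l\ge0,\qquad\mathbb E[\xi_l\mid\text{past}]\le C/\sqrt n.$$
Set $\xi_l=0$ after the exit. For large $R$, Markov's inequality gives $\sum_l2^{-l-1}\xi_l\le R/(2\sqrt n)$ with conditional probability at least $\frac12$. In that case $\Delta^{(l)}\ge2^{l-1}R/\sqrt n$ up to the exit.

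Since $\Delta_r$ is bounded, the exit occurs within $C\log n$ sweeps with probability at least $c$. Under (9), the exit point lies outside $\mathcal N_r$ and within $2\eta$ of $\mathcal S_r$. This is a compact set containing no stationary measure.

*Step 2: reaching the truth.* Fix an open neighborhood $\mathcal V$ of $G^*$. On a compact set without stationary measures, $M$ lowers $L$ by a fixed amount. Together with Step 1, this gives a $\delta>0$ with the following property: from any point outside $\mathcal V$, the chain lowers $L$ by $\delta$ within $C\log n$ sweeps with probability at least $c$.

As $L$ is bounded, only a bounded number of such successes can occur in a row. By the strong Markov property, the chain enters $\mathcal V$ within $C\log n$ sweeps with probability at least $c$.

*Step 3: coupling.* Since $J_o=\nabla^2L(\theta^*)\succ0$, the Jacobian of $M$ at $\theta^*$ has its eigenvalues in $[0,1)$. In a suitable norm, $M$ contracts a small ball toward $\theta^*$ by a factor $\omega<1$. Choose $\mathcal V$ so that its preimage lies in the permuted copies of this ball.

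Under (9), the chain stays in the copy it enters. Relabel the units and count time from the entry. Then
$$|\theta_t-\theta^*|\le C\omega^t+C\sum_{j<t}\omega^{t-1-j}d(\theta_{j+1},M\theta_j).$$
By Lemma B.4 and Markov's inequality, there is a deterministic time $t_0\le C\log n$ at which the chain lies within $C/\sqrt n$ of a permutation of $\theta^*$ with probability at least $c$, whatever its starting point.

Near $\theta^*$, we have $|\nabla_\theta\log\Pr(Z_t=i\mid\theta)|\le C(1+|X_t|)$. For two points $\theta,\theta'$ within $C/\sqrt n$ of $\theta^*$, the symmetrized KL divergence between the laws of $Z$ is therefore at most
$$C|\theta-\theta'|^2\sum_t(1+X_t^2)\le C.$$
By the Bretagnolle–Huber inequality, the next sweep can be coupled successfully with probability at least $c$.

Any two copies of the chain thus agree up to permutation at time $t_0+1$ with probability at least $c$. The chain modulo permutations is Markov, so submultiplicativity gives $t_f\le C\log n$.

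**Lower bound on $t_f$.** Start with all locations equal. The map $M$ preserves this property, so Lemma B.4 gives $\mathbb E\Delta_1(G_{\theta_t})\le C^{t+1}/\sqrt n$. This is $o(1)$ for $t\le c\log n$. Under $\pi$, on the other hand, $\Delta_1\ge\Delta_1(G^*)/2>0$ with probability $1-o(1)$. □

### B.6 Proof of Theorem 2.3

Let $\chi_j:I\to[0,1]$ be smooth, equal to one within $\delta$ of $z_j$ and to zero beyond distance $2\delta$. Here $\delta$ is a small constant. Put $\chi=\sum_j\chi_j$.

**Lemma B.7** (drift). *There is $R$ such that, for all Lipschitz $h$,*
$$\int h^2d\pi\le C\mathcal E_0(h)+C\int_{\rho\le R/\sqrt n}h^2d\pi.$$

*Proof.* On $\{\rho<\eta\}$, consider the field $\dot\mu_i=u(\mu_i)$, $\dot w_i=w_ig(\mu_i)$, where
$$u=\sum_j\chi_j\cdot\big(b_j-\tfrac12(\mu-z_j)\big),\qquad g=\sum_ja_j\chi_j-(1-\chi).$$
It changes $\int F\,dG$ at the rate $\mathcal T(F)=\int(uF'+gF)\,dG$.

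Choose $a_j,b_j$ so that $\mathcal T(P)=-\int P\,d(G-G^*)$ for all polynomials $P$ of degree below $2k$. The case $P=1$ makes the field tangent to $\Omega$. At $G^*$ this linear system is invertible by Hermite interpolation, and its right side is $O_\delta(\rho)$ by Lemma B.2(a). For small $\eta$, the coefficients are therefore smooth in $\theta$ and of size $O_\delta(\rho)$.

For $F\in C^3$, write $F=P+H$, where $H$ and $H'$ vanish at the $z_j$. On the support of $\chi_j$, Taylor's theorem gives
$$\big|\tfrac12(\mu-z_j)H'-H\big|\le C\delta\|F\|_{C^3}\,q^2.$$
By Lemma B.2(a), $\int\chi_jH\,dG$ and $\int\chi_jH'\,dG$ are $O_\delta(\|F\|_{C^3}\rho)$. Hence
$$\Big|\mathcal T(F)+\int F\,d(G-G^*)\Big|\le(C\delta+C_\delta\rho)\,\rho\,\|F\|_{C^3}.$$

Take $F=D_n$, whose $C^3$ norm is at most $C(\rho+n^{-1/2})$. Choose $\delta$ small, and then $\eta$ small. By (3) and Lemma B.2(b),
$$-v\cdot\nabla L_n\ge c\rho^2-C\rho/\sqrt n.$$
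The field is admissible, with bounded norm and divergence, so $\Phi\ge cn\rho^2-C$.

Apply (5) to $\phi h$, where $\phi$ is a cutoff supported in $\{\rho<\eta\}$ and equal to one on $\{\rho\le\eta/2\}$. Bound the resulting integrals of $h^2$ over $\{\rho\ge\eta/2\}$ by Lemma B.3, and absorb the term $Cn^{-2/3}\int h^2d\pi$. □

**Lemma B.8** (geometry near the truth). *Let $\kappa=2k-1+(K-k)/2$. For small $\varepsilon$, the set $\{\rho\le\varepsilon\}$ has volume of order $\varepsilon^\kappa$, and*
$$\inf_m\int_{\rho\le\varepsilon}(h-m)^2d\theta\le C\varepsilon^{-1/2}\int_{\rho\le C\varepsilon}|\nabla h|^2d\theta.$$

*Proof. One unit.* Choose an integer $N$ with $4^{-N}$ comparable to a large multiple of $\varepsilon$. Let $\mathcal R$ be the union of the rectangles
$$R_{j,l}=[0,4^{-l}]\times\{\mu\in I:|\mu-z_j|\le|I|2^{l-N}\},\qquad1\le j\le k,\quad0\le l\le N.$$
If $\rho\le\varepsilon$, every $(w_i,\mu_i)$ lies in $\mathcal R$, by Lemma B.2(a). Conversely, $wq(\mu)^2\le C\varepsilon$ on $\mathcal R$. The area of $R_{j,l}$ is of order $2^{-l-N}$, so the area of $\mathcal R$ is of order $\sqrt\varepsilon$.

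Consecutive rectangles overlap in a fixed fraction of their area, and each has a bounded Poincaré constant. The means of $h$ on $R_{j,l}$ and $R_{j,l+1}$ thus differ by at most $C2^{(l+N)/2}\|\nabla h\|_{L^2(\mathcal R)}$. The rectangle $R_{j,N}$ does not depend on $j$. If $m$ is the mean over it, then
$$\int_{\mathcal R}(h-m)^2\le C\sum_{l=0}^N\big(1+2^{-l-N}4^N\big)\|\nabla h\|_{L^2(\mathcal R)}^2\le C\varepsilon^{-1/2}\|\nabla h\|_{L^2(\mathcal R)}^2.\tag{10}$$

*Charts.* Assign one unit to each $z_j$ as its anchor, and let $y$ collect the $K-k$ remaining, free units. Let $V_j\subset I$ be the Voronoi cell of $z_j$, and let $m_j(y)$ be the free weight in $V_j$. Define
$$\mathcal Y=\big\{y\in\mathcal R^{K-k}:\ m_j(y)\le(1-\tfrac1{2K})w_j^*\text{ for all }j\big\},\qquad\mathcal Q=[-\varepsilon,\varepsilon]^{2k-1}\times\mathcal Y.$$

Given $(\tau,y)\in\mathcal Q$, choose the anchors so that $G$ has mass one and the first $2k-1$ moments of $G-G^*$ equal $\tau$. The moments required of the anchors are within $C\sqrt\varepsilon$ of those of $\sum_j(w_j^*-m_j(y))\delta_{z_j}$, whose weights are bounded below. The inverse function theorem gives a solution within $C\sqrt\varepsilon$ of those weights and locations, uniformly on $\mathcal Q$. The ordered solution is unique, because a $k$-atomic measure is determined by its moments of orders $0,\dots,2k-1$.

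The resulting chart $(\tau,y)\mapsto\theta$ and its inverse have bounded derivatives. Its image lies in $\{\rho\le C\varepsilon\}$, since $\int q^2dG\le C\varepsilon$ there. As the assignment varies, the images cover $\{\rho\le\varepsilon\}$: take the heaviest unit in each cell as its anchor.

*One chart.* Let $c_0=\min_jw_j^*/(4K)$. Let $\mathcal Y'\subset\mathcal Y$ be the image of $\mathcal R^{K-k}$ when all weights are multiplied by $c_0$. Both $\mathcal Q$ and the product $\mathcal Q'=[-\varepsilon,\varepsilon]^{2k-1}\times\mathcal Y'$ have volume of order $\varepsilon^\kappa$, which proves the volume claim.

By (10) and tensorization, $\mathcal Q'$ has Poincaré constant at most $C\varepsilon^{-1/2}$. Multiplying the free weights by a factor decreasing from $1$ to $c_0$ carries $\mathcal Q$ into $\mathcal Q'$. This motion stays in $\mathcal Q$, has bounded speed, and has Jacobian bounded above and below. Hence, for a constant $m$ depending on the chart,
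$$\int_{\mathcal Q}(h-m)^2\le C\varepsilon^{-1/2}\int_{\mathcal Q}|\nabla h|^2.\tag{11}$$

*Joining charts.* Suppose two assignments differ only in the anchor of $z_j$. In the first chart, impose the following conditions:

- $|\tau|\le c\varepsilon$, and all free locations lie within $c\sqrt\varepsilon$ of $z_j$;
- the anchor of $z_j$ in the second assignment has weight in $[w_j^*/3,w_j^*/2]$;
- every other free weight is at most $c_0$.

For small $c$, these points lie in both images and have volume at least $c'\varepsilon^\kappa$. By (11), the two constants $m,m'$ satisfy
$$\varepsilon^\kappa(m-m')^2\le C\varepsilon^{-1/2}\int_{\rho\le C\varepsilon}|\nabla h|^2d\theta.$$
Since $K>k$, any two assignments are connected by a bounded number of such changes. Summing (11) over the charts finishes the proof. □

**Lower bound.** Take $\varepsilon=R/\sqrt n$. By Lemma B.2(c), the density of $\pi$ is constant up to bounded factors on $\{\rho\le C\varepsilon\}$. Apply Lemma B.7 to $h-m$, with $m$ from Lemma B.8. This gives $\operatorname{Var}_\pi h\le Cn^{1/4}\mathcal E_0(h)$ for every Lipschitz $h$.

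**Upper bound.** Take the invariant function $h=\sum_i\chi_1(\mu_i)$. By Lemmas B.2(c) and B.8, $\int e^{-nL_n}d\theta\asymp n^{-\kappa/2}$.

Consider a chart with $\varepsilon=n^{-1/2}$. If all free units lie in $R_{2,0}$, then $h=1$. If all lie in $R_{1,0}$, then $h=K-k+1$. Both events have posterior probability at least $c$, so $\operatorname{Var}_\pi h\ge c$.

The gradient of $h$ is bounded, and it vanishes unless some unit is at distance at least $\delta$ from every $z_j$. In a chart with small $\varepsilon$, such a unit must be free, and it lies in a part of $\mathcal R$ of area $O(\varepsilon)$. The corresponding part of $\{\rho\le\varepsilon\}$ therefore has volume $O(\varepsilon^{\kappa+1/2})$. Integrating $e^{-nL_n}\le Ce^{-cn\rho^2}$ over dyadic ranges of $\rho$ gives $\mathcal E_0(h)\le Cn^{-1/4}$, and hence $\lambda_f\le Cn^{-1/4}$. □
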